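# Estimation on Invariant Subspaces of the Symmetric Group: Unitary Orbits and Integer Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of quantum types, as proposed by Nötzel, is an orthogonal decomposition of $(\mathbb C^d)^{\otimes n}$ into irreducible subspaces of the symmetric group. We ask how reliably a state can be read off from its type, for fixed $d$ and a fixed, sufficiently small tolerance. On a compact set of states, the optimal worst-case error probability is exponentially small if the set contains no complete unitary orbit apart from the maximally mixed state. Otherwise it is $n^{-1+o(1)}$.

For a continuous semialgebraic parameter of an arbitrary pure state, the optimal error probability is $n^{-k+o(1)}$. Here $k$ is the least positive integer for which the class of $\mathbb{CP}^k$ survives in the rational homology of the parameter's range, provided there is one. All exponents $1,\dots,d-1$ occur.

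## 1 Introduction

The classical method of types rests on two facts. The types partition the words of length $n$ into minimal permutation-invariant sets, and the type of an i.i.d. word reveals its distribution with exponentially small probability of error. Nötzel [14] proposed a quantum version of the first fact: a decomposition $\mathbb 1=\sum_iP_i$ on $(\mathbb C^d)^{\otimes n}$ into mutually orthogonal projections onto irreducible subspaces of $S_n$. We call this a *system of types*, and ask what becomes of the second fact when the system is chosen as well as possible.

The isotypical projections estimate the spectrum [13]. Those of [14] also estimate the diagonal in a fixed basis; see [10] for their large deviations. Keyl's measurement [12] estimates the whole state with exponentially small error. Its rate is optimal among covariant schemes [8], and Grootveld [7] discretized it to obtain a method of types with polynomially many outcomes. These last measurements are not projective. For projective ones, the conclusion of [14] suggests, from a look at the symmetric subspace, that some ambiguity always remains. We determine when it does and how large it is.

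Let $d\ge2$, let $\mathfrak S$ be a nonempty compact set of states on $\mathbb C^d$, and let $\Phi:\mathfrak S\to\mathbb R^p$ be the parameter to be estimated. Define

$$\beta_{n,\varepsilon}(\mathfrak S,\Phi):=\inf\ \sup_{\rho\in\mathfrak S}\sum_{i:\,|y_i-\Phi(\rho)|>\varepsilon}\operatorname{tr}\{P_i\rho^{\otimes n}\},$$

where the infimum is over all systems of types and all labels $y_i\in\mathbb R^p$. We omit $\Phi$ when $\Phi(\rho)=\rho$. The pure states form the complex projective space $\mathbb P^{d-1}$.

**Theorem 1.** *First, if $\mathfrak S$ contains no unitary orbit other than $\{\mathbb 1/d\}$, then $\beta_{n,\varepsilon}(\mathfrak S)$ decays exponentially for every $\varepsilon>0$. If it contains another orbit, then for all sufficiently small $\varepsilon>0$*

$$\lim_{n\to\infty}\frac{\ln\beta_{n,\varepsilon}(\mathfrak S)}{\ln n}=-1.$$

*Second, let $\Phi:\mathbb P^{d-1}\to\mathbb R^p$ be continuous and semialgebraic (for instance polynomial), with image $Y$. Suppose that $\Phi_*[\mathbb P^k]\ne0$ in $H_{2k}(Y;\mathbb Q)$ for some $1\le k\le d-1$, and take the least such $k$. Then for all sufficiently small $\varepsilon>0$*

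$$\lim_{n\to\infty}\frac{\ln\beta_{n,\varepsilon}(\mathbb P^{d-1},\Phi)}{\ln n}=-k.$$

**Remark 1.** Thus a single system of types can identify all states, but not with a positive error exponent. Every permutation-invariant projective measurement can be refined to a system of types, so the lower bounds hold for all of them.

The closest earlier results concern almost commuting matrices. Davidson [5] and Choi [2] found obstructions to approximating these by commuting ones, and Hastings and Loring [9] relate the Bott index to the existence of localized orthonormal bases. Our converse is a quantitative index argument of this kind. Gong and Lin [6] prove approximation theorems when the K-theoretic obstructions vanish. Ogata [15] approximates macroscopic observables by commuting matrices, which need not be permutation-invariant. Polterovich [16] bounds a different quantity, the intrinsic noise of Berezin–Toeplitz POVMs.

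These works concern operator norms and do not give the decay rate of an error probability. To our knowledge, both parts of Theorem 1 are new. We borrow two standard devices from that literature: splitting off a large commuting summand (see [6]) and trading a homotopy for a direct sum (see [3]).

The idea of our construction is to count the dimensions that must be added to make an accurate POVM projective. If $\mathfrak S$ misses a part of every nontrivial orbit, the unused part of the Hilbert space supplies them. Otherwise we take them from the part in use, and taking a fraction $\eta$ of it costs an error of about $\eta$. To find $\eta$, we deform the symmetric subspace into about $n^{d-1-j}$ small symmetric subspaces over $\mathbb P^j$, for each $j$. All but boundedly many of those with $j<k$ can be deformed further to points, which need no additional dimensions.

*Outline.* Sections 2 and 3 contain notation and tools. Section 4 states the results in quantitative form, Section 5 proves them, and Section 6 gives examples.

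## 2 Notation

We write $|\cdot|$ for Euclidean norms, and identify the Hermitian $d\times d$ matrices with $\mathbb R^{d^2}$ through the Hilbert–Schmidt norm. For other operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. The norm of a tuple of operators is the largest norm of a component. The modulus of continuity of a function $\varphi$ is $\omega_\varphi$. For a POVM $\{M_y\}$ and a set $B$ of labels, $M_B:=\sum_{y\in B}M_y$.

Constants never depend on $n$ or on the Young frame $\lambda$, and $n$ is assumed large. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. We put

$$L:=\ln n,\qquad \delta:=L^{-3},\qquad w_n:=L/\sqrt n,\qquad m:=d-1,\qquad\bar\lambda:=\lambda/n.$$

By Schur–Weyl duality, $(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda Q_\lambda\otimes F_\lambda$, where $Q_\lambda$ carries the irreducible representation $\pi_\lambda$ of $\mathrm U(d)$. Both $N:=\dim Q_\lambda$ and the number of frames are polynomially bounded in $n$.

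A system of types is a choice of an orthonormal basis in each $Q_\lambda$. We may therefore work with projective measurements on the $Q_\lambda$, applied to $\rho_\lambda:=\dim(F_\lambda)\pi_\lambda(\rho)$. Note that $\sum_\lambda\operatorname{tr}\rho_\lambda=1$.

We use three facts about compact semialgebraic sets (see [1]). They can be triangulated. Homotopic continuous semialgebraic maps between them are semialgebraically homotopic, by simplicial approximation. Continuous semialgebraic maps on them are Hölder continuous, by Łojasiewicz's inequality.

## 3 Definitions and preliminary results

For a spectrum $r_1\ge\dots\ge r_d$, let $x(g)=x_r(g):=g\operatorname{diag}(r)g^*$. Let $X=X_r$ be the orbit and $\mu$ its invariant probability measure. We say that $\lambda$ *fits* $r$ if $\bar\lambda_a-\bar\lambda_{a+1}\ge r_a-r_{a+1}$ for all $a<d$.

Let $|g\rangle\in Q_\lambda$ be the image of a unit highest weight vector under $\pi_\lambda(g)$. Then $N\int|g\rangle\langle g|\,dg=\mathbb 1$. If $\lambda$ fits $r$, then

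$$|\langle g|h\rangle|^2\le e^{-n|x(g)-x(h)|^2/2}.\tag{1}$$

Indeed, $|\langle g|h\rangle|=\prod_{a<d}|\det_a(g^*h)|^{\lambda_a-\lambda_{a+1}}$, where $\det_a$ is the leading principal minor of order $a$ [12]. Let $K_a$ be the difference of the projections onto the first $a$ columns of $g$ and of $h$. In terms of principal angles, $|\det_a(g^*h)|^2=\prod\cos^2\theta_i\le e^{-|K_a|^2/2}$. Now apply convexity to $x(g)-x(h)=\sum_a(r_a-r_{a+1})K_a$.

For every $\varepsilon>0$ there is $c>0$ such that, for all states $\rho$,

$$|x_{\bar\lambda}(g)-\rho|\ge\varepsilon\quad\Longrightarrow\quad\langle g|\rho_\lambda|g\rangle\le e^{-cn}.\tag{2}$$

To see this, let $r'$ and $\tilde r$ be the spectrum and the diagonal of $g^*\rho g$. The quantity in (2) is the probability that $(g^*\rho g)^{\otimes n}$ has both frame and frequency equal to $\lambda$. As in [14], it is at most $(2n)^{d^2}2^{-n\max\{D(\bar\lambda\|r'),D(\bar\lambda\|\tilde r)\}}$. Since $|x_{\bar\lambda}(g)-\rho|^2\le2\|r'-\bar\lambda\|_1+2\|\tilde r-\bar\lambda\|_1$, Pinsker's inequality gives (2).

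Let $Z,Z'$ be $p$-tuples of commuting bounded self-adjoint operators, realized as multiplication by functions $z,z'$. Let $V$ be a contraction of finite rank from the space of $Z'$ to that of $Z$. Fix a smooth $\chi:\mathbb R^p\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Define $V_s$ by multiplying the integral kernel of $V$ by $\chi((z-z')/s)$. Then $V_s$ has *propagation* at most $2s$, meaning that its kernel vanishes for $|z-z'|>2s$. Propagation is subadditive under products.

**Lemma 1.** *Let $\varphi$ be a continuous matrix-valued function on a compact set containing both joint spectra. With $C$ depending only on $p$,*

$$\|V_s\|\le C,\qquad\|V-V_s\|\le Cs^{-1}\|ZV-VZ'\|,\qquad\|\varphi(Z)V_s-V_s\varphi(Z')\|\le C\omega_\varphi(Cs).$$

*Proof.* We have $V_s=\int\hat\chi(\zeta)e^{i\zeta Z/s}Ve^{-i\zeta Z'/s}d\zeta$ with $\int\hat\chi=1$. This gives the first bound and, by Duhamel's formula, the second.

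For the third, cut $\mathbb R^p$ into cubes $c$ of side $s$. Then $V_s$ is a sum of boundedly many operators $\sum_c1_{c+\sigma}(Z)V_s1_c(Z')$, one for each lattice shift $\sigma$ of length $O(s)$. Each is an orthogonal direct sum of blocks of norm at most $C$. On the two cubes belonging to a block, $\varphi$ is within $\omega_\varphi(Cs)$ of one constant matrix. ∎

For the rest of this section, let $\lambda$ fit $r$. Define the isometry $U:Q_\lambda\to L^2(\mathrm U(d))$ by $(Uv)(g)=\sqrt N\langle g|v\rangle$. For functions $\varphi$ on $X$ and sets $c\subset X$, put

$$\Pi:=UU^*,\qquad T(\varphi):=U^*\varphi(x)U,\qquad G(c):=T(1_c).$$

The kernel of $\Pi$ is $N\langle g|h\rangle$. Truncating with respect to $x$, we get from (1) that $\|\Pi-\Pi_{w_n}\|\le Ne^{-L^2/4}$, which is negligible. Lemma 1 therefore gives, also for matrix-valued $\varphi$,

$$\|\varphi U-UT(\varphi)\|\le\|[\varphi,\Pi]\|\le C\omega_\varphi(Cw_n)+2Ne^{-L^2/4}\|\varphi\|_\infty.\tag{3}$$

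**Lemma 2.** *Let $c\subset c'\subset X$ with $\operatorname{dist}(c,X\setminus c')\ge w$, and let $0<\theta<1$. The spectral projection $R$ of $G(c')$ for $[1-\theta,1]$ satisfies*

$$\operatorname{rk}R\le\frac{N\mu(c')}{1-\theta},\qquad\operatorname{tr}\{G(c)(\mathbb 1-R)\}\le\theta^{-1}N^2e^{-nw^2/2}.$$

*Proof.* Use $\operatorname{tr}G(c')=N\mu(c')$, the inequality $\mathbb 1-R\le\theta^{-1}G(X\setminus c')$, and (1). ∎

We will cut $X$ into cells by a cubic grid of side $\ell$. By averaging over translations, the grid can be placed so that

$$\mu\{x:\ x\text{ is within }w\text{ of a wall}\}\le2d^2w/\ell.\tag{4}$$

A POVM on $\mathbb C^N$ has *excess* at most $\Delta$ if it is the compression of a projective measurement on $\mathbb C^{N+\Delta}$.

**Lemma 3.** *Suppose that every $Q_\lambda$ carries a POVM $M^\lambda$ with at most $K$ outcomes and excess at most $\eta\dim Q_\lambda$. Then there are projective measurements $P^\lambda$ such that, for all states $\rho$ and all sets $B$ of labels,*

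$$\sum_\lambda\operatorname{tr}\{P^\lambda_B\rho_\lambda\}\le2\sum_\lambda\operatorname{tr}\{M^\lambda_B\rho_\lambda\}+O(K\eta L+n^{-d}).$$

*Proof.* At a cost of $O(n^{-d})$, we may restrict $\rho$ to an $n^{-d-1}$-net, of cardinality $\nu=n^{O(1)}$. Fix $\lambda$ and consider the corresponding states $\tau=\rho_\lambda/\operatorname{tr}\rho_\lambda$, for $\rho_\lambda\ne0$. We may assume $\eta\le1/(2K)$, as the claim is trivial otherwise.

Let $\{E_y\}$ be the dilation on $Q_\lambda\oplus\mathbb C^\Delta$. Some $E_y$ has rank at least $N/K$. Hence $\mathcal W:=\operatorname{ran}E_y\cap Q_\lambda$ has dimension $b\ge N/(2K)\ge\Delta$.

A random unit vector $u\in\mathcal W$ satisfies $\mathbb E\langle u,\tau u\rangle^j\le j!/b^j$, so $\mathbb E\,e^{b\langle u,\tau u\rangle/2}\le2$. By a union bound, there are $\Delta$ orthonormal vectors $u\in\mathcal W$ with $\langle u,\tau u\rangle\le(2/b)\ln(4\nu N)$ for all our $\tau$. Let $\mathcal G$ be their span.

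The orthogonal complement of $\mathcal G$ in $Q_\lambda\oplus\mathbb C^\Delta$ is invariant under the dilation. Map $Q_\lambda$ unitarily onto it by an operator $V$ that fixes $Q_\lambda\ominus\mathcal G$ and sends $\mathcal G$ to $\mathbb C^\Delta$. Then $P_y:=V^*E_yV$ is a projective measurement, and $\|Vv-v\|^2=2\|P_{\mathcal G}v\|^2$. Therefore

$$\operatorname{tr}\{P_B\tau\}\le2\operatorname{tr}\{M_B\tau\}+4\operatorname{tr}\{P_{\mathcal G}\tau\}\le2\operatorname{tr}\{M_B\tau\}+16K\eta\ln(4\nu N).\qquad∎$$

Finally, fix a compact set $Y\subset\mathbb R^p$. A *tuple* will be a $p$-tuple of self-adjoint operators, and its dimension is that of the space it acts on.

- A tuple is *classical* if it commutes and has joint spectrum in $Y$. A point $y_*\in Y$ also denotes the scalar tuple, of any dimension.
- We write $A\approx A'$ if $\|A-VA'V^*\|=O(\delta)$ for some unitary $V$. We compose this relation only boundedly many times. Direct sums do not increase the error.
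- A finite-dimensional tuple $A$ is *dilatable* if $\|ZJ-JA\|=O(\delta)$ for some isometry $J$ and some classical $Z$, possibly of infinite dimension. If $A\approx A'\oplus A''$ is dilatable, then so is $A'$.

**Lemma 4.** *(a) If $A$ is dilatable and has dimension $b$, there is a tuple $A^\perp$ such that $A\oplus A^\perp\approx Z$, with $Z$ classical of dimension $O(\delta^{-p}b)$.*

*(b) If $A_0,\dots,A_t$ are uniformly dilatable, of dimension $b$, and $\|A_i-A_{i-1}\|\le\delta$, then $A_0\oplus Z\approx A_t\oplus Z$ for a classical $Z$ of dimension $O(t\delta^{-p}b)$.*

*Proof.* (a) Round the spectrum of the dilation to a $\delta$-net of $Y$, and restrict to the invariant subspace generated by $\operatorname{ran}J$. Let $A^\perp$ be the compression to the complement of $\operatorname{ran}J$. The off-diagonal blocks are $O(\delta)$.

(b) Take a classical $Z\approx\bigoplus_{i=1}^t(A_i\oplus A_i^\perp)$. Reordering summands gives

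$$A_0\oplus Z\approx A_t\oplus\bigoplus_{i=1}^t(A_{i-1}\oplus A_i^\perp)\approx A_t\oplus Z.\qquad∎$$

## 4 Main Results

Theorem 1 follows from the next two theorems. All bounds hold for sufficiently large $n$, with positive constants that may depend on $d,\mathfrak S,\Phi,\varepsilon$. An orbit is *nontrivial* if it is not $\{\mathbb 1/d\}$.

**Theorem 2.** *Let $\mathfrak S$ be a nonempty compact set of states and $\varepsilon>0$.*

1. *If $\mathfrak S$ contains no nontrivial orbit, then $\beta_{n,\varepsilon}(\mathfrak S)\le e^{-cn}$.*
2. *In all cases, $\beta_{n,\varepsilon}(\mathfrak S)\le(\ln n)^C/n$.*
3. *If $\mathfrak S$ contains a nontrivial orbit and $\varepsilon$ is small enough, then $\beta_{n,\varepsilon}(\mathfrak S)\ge c/n$.*

**Theorem 3.** *Let $\Phi:\mathbb P^m\to\mathbb R^p$ be continuous and semialgebraic with image $Y$. If $k\in\{1,\dots,m\}$ is minimal with $\Phi_*[\mathbb P^k]\ne0$ in $H_{2k}(Y;\mathbb Q)$, then for all small enough $\varepsilon>0$*

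$$c\,n^{-k}\le\beta_{n,\varepsilon}(\mathbb P^m,\Phi)\le(\ln n)^Cn^{-k}.$$

*If there is no such $k$, the upper bound holds with $k=m$. If $\Phi:\mathbb P^m\to Y$ is null-homotopic, then $\beta_{n,\varepsilon}(\mathbb P^m,\Phi)$ is negligible for every $\varepsilon>0$.*

**Remark 2.** The upper bounds are attained by deterministic systems of types. The lower bounds hold even for the error averaged over the orbit, so choosing the system at random does not help.

Both polynomial upper bounds come from the following lemma, which converts a deformation of $\Phi$ into a measurement.

**Lemma 5.** *Let $\Phi:X_r\to Y$ be Hölder continuous and onto, let $y_*\in Y$, and let $\lambda$ fit $r$. For every $C_1$ there is a $C_2$ with the following property. Suppose that $\Phi=\varphi_0,\varphi_1,\dots,\varphi_t:X_r\to Y$ satisfy*

$$t\le L^{C_1},\qquad|\varphi_i-\varphi_{i-1}|\le\delta,\qquad\omega_{\varphi_i}(L^{C_2}/\sqrt n)\le\delta.\tag{5}$$

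*Suppose also that there are tuples $D,D'$ and classical tuples $Z,Z'$ with*

$$T(\varphi_t)\approx D\oplus y_*,\qquad D\oplus Z\approx D'\oplus Z',\qquad\dim D+\dim Z\le N/\sqrt n.\tag{6}$$

*Then for every fixed $\varepsilon>0$ there is a POVM on $Q_\lambda$ with $O(1)$ outcomes and excess $O(\delta^{-p}\dim D')$ such that $\sum_{|y-\Phi(x(g))|>\varepsilon}\langle g|M_y|g\rangle$ is negligible, uniformly in $g$.*

## 5 Proofs

**Proof of Lemma 5.**

*Splitting off a classical summand.* Choose a grid as in (4), with $\ell=L^{C_2-1}/\sqrt n$ and $w=w_n$. Put $\eta:=2d^2L^{2-C_2}$ and $\theta:=e^{-L^2/4}$. For each of the polynomially many cells $c$, let $R_c$ be the spectral projection of $G(c)$ for $[1-\theta,1]$. Let $c^\circ$ be the part of $c$ at distance at least $w_n$ from the walls.

By Lemma 2, $\operatorname{rk}R_c\ge\operatorname{tr}\{G(c^\circ)R_c\}\ge N\mu(c^\circ)$ up to a negligible term. Moreover $\|(1-1_c)UR_c\|\le\sqrt\theta$, so $\|R_cR_{c'}\|\le2\sqrt\theta$ for $c\ne c'$. The sum map $\bigoplus_c\operatorname{ran}R_c\to Q_\lambda$ is thus negligibly far from its polar part.

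This gives mutually orthogonal projections $P_c$, of the same ranks as the $R_c$, with $\|(1-1_c)UP_c\|$ negligible. The orthogonal complement $\mathcal R$ of their ranges has dimension at most $2\eta N$.

Choose $x_c\in c$ and put $B_i:=\sum_c\varphi_i(x_c)P_c$, a classical tuple on $\mathcal R^\perp$. On this space, $U$ is negligibly far from $\tilde U:=\sum_c1_cUP_c$. The operator $\varphi_i\tilde U-\tilde UB_i$ is block diagonal, and has norm at most $\delta$ by (5). Hence

$$T(\varphi_i)\approx A_i\oplus B_i,$$

where $A_i$ is the compression of $T(\varphi_i)$ to $\mathcal R$. By (3), these tuples are uniformly dilatable.

*Deforming the remainder.* Lemma 4(b) gives $A_0\oplus Z_1\approx A_t\oplus Z_1$, with $Z_1$ classical of dimension $O(t\delta^{-p}\eta N)$.

Next, $A_t\oplus B_t\approx D\oplus y_*$. Each component of $B_t-y_*$ is therefore within $O(\delta)$ of an operator of rank at most $\dim D$. So $B_t\approx Z_2\oplus y_*$, with $Z_2$ classical of dimension at most $p\dim D$.

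Realize both sides of $A_t\oplus Z_2\oplus y_*\approx D\oplus y_*$ on one space. The sum of the subspaces carrying $A_t\oplus Z_2$ and $D$ is invariant under both sides. Restricting to it gives $A_t\oplus Z_3\approx D\oplus y_*$, with $Z_3$ classical of dimension at most $(p+1)\dim D$. With $Z_4:=Z_1\oplus Z_3\oplus Z$, we obtain

$$A_0\oplus Z_4\approx D'\oplus(\text{classical}),\qquad\dim Z_4=O(L^{C_1+3p+2-C_2}N).$$

We now find $Z_4$ inside $B_0$. Let $y$ run through a maximal $\delta$-separated subset of $Y$. Since $\Phi$ is Hölder and onto, $\mu\{|\Phi-y|\le\delta/4\}\ge L^{-C_0}$, with $C_0$ independent of $C_2$. Thus $B_0$ has at least $(L^{-C_0}-2\eta)N$ joint eigenvalues at distance less than $\delta/2$ from each $y$.

For large $C_2$ this number exceeds $\dim Z_4$, so $B_0\approx Z_4\oplus(\text{classical})$. Consequently $T(\Phi)\approx D'\oplus(\text{classical})$, and $D'$ is dilatable. Applying Lemma 4(a) to $D'$ yields an isometry $J:Q_\lambda\to\mathbb C^{N+\Delta}$ and a classical $\hat Z$ with

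$$\|\hat ZJ-JT(\Phi)\|=O(\delta),\qquad\Delta=O(\delta^{-p}\dim D').$$

*From norm estimates to error probabilities.* By (3), $V:=JU^*$ satisfies $\|\hat ZV-V\Phi\|=O(\delta)$. By Lemma 1, there is $s=O(\delta)$ with $\|V-V_s\|\le1/10$. Then $S:=V_sU$ satisfies $\|S-J\|\le1/10$ and $\|\mathbb 1-S^*S\|\le1/4$. For the isometry $J':=S(S^*S)^{-1/2}$, the binomial series gives

$$J'U^*=\sum_{i\ge0}4^{-i}\binom{2i}{i}\,V_s\Pi\,(\Pi-\Pi V_s^*V_s\Pi)^i.$$

The operator in parentheses has norm at most $1/4$. Dropping the terms with $i>L^2$ and replacing $\Pi$ by $\Pi_{w_n}$ therefore causes a negligible error. The resulting operator has propagation $O(L^2\delta)=o(1)$ with respect to $\hat Z$ and $\Phi$.

By (1), the function $U|g\rangle$ has negligible norm outside $\{h:|x(h)-x(g)|\le w_n\}$. Measuring $\hat Z$ on $J'|g\rangle=J'U^*U|g\rangle$ thus gives $\Phi(x(g))+o(1)$, except with negligible probability. Round the outcome to an $\varepsilon/2$-net of $Y$. ∎

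**Proof of Theorem 2.**

*Proof of the exponential bound.* If $|\operatorname{diag}(\bar\lambda)-\mathbb 1/d|<\varepsilon/2$, give all of $Q_\lambda$ the label $\mathbb 1/d$. By (2), this causes an exponentially small error.

For the other frames take $r=\bar\lambda$. The function $r\mapsto\max_{x\in X_r}\operatorname{dist}(x,\mathfrak S)$ is continuous, and positive at every non-uniform spectrum. By compactness, there is a constant $\kappa\in(0,\varepsilon/2)$ such that each of our orbits has a point $x_0$ at distance at least $4\kappa$ from $\mathfrak S$. The $\kappa$-ball about $x_0$ has $\mu$-measure at least $2v$, for a constant $v>0$, because $g\mapsto x(g)$ is $2$-Lipschitz.

By (4), there is a constant $w>0$ and a partition into cells of diameter at most $\kappa$ whose $w$-neighbourhoods $c^+$ satisfy $\sum_c\mu(c^+)\le1+v$. Discard the cells that meet the ball. The remaining ones satisfy $\sum_c\mu(c^+)\le1-v$. Apply Lemma 2 to $c\subset c^+$ with $\theta=v$, obtaining projections $R_c$ with $\sum_c\operatorname{rk}R_c\le N$.

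We may therefore regard the contraction $S:u\mapsto(R_cG(c)^{1/2}u)_c$ as a map into $\mathbb C^N$. Write $S=V|S|$ with $V$ unitary, and pull back the projections onto the summands by $V$. Label each by a point of its cell, and label any leftover dimensions arbitrarily. Since $(V-S)^*(V-S)\le\mathbb 1-S^*S$, this projective measurement satisfies

$$\operatorname{tr}\{P_B\rho_\lambda\}\le2\sum_{c\text{ with label in }B}\operatorname{tr}\{G(c)\rho_\lambda\}+2\operatorname{tr}\{(\mathbb 1-S^*S)\rho_\lambda\}.$$

By Lemma 2, $\mathbb 1-S^*S$ is exponentially close to the sum of $G(c)$ over the discarded cells. For $\rho\in\mathfrak S$, these cells and the cells with a wrong label lie at distance at least $\kappa$ from $\rho$. The claim follows from (2).

*Proof of the polynomial bound.* Fix a non-uniform spectrum $r$, and let $\Phi$ be the identity on $Y=X_r$. This flag manifold is simply connected. Choose a smooth triangulation, and a Lipschitz homotopy $\psi_u$, $0\le u\le1$, from the identity to a map that sends the $1$-skeleton to a point $y_*$.

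In the barycentric subdivision, let $\alpha(x)$ be the sum of the coordinates of $x$ at the barycentres of vertices and edges. Every top simplex has exactly two such coordinates, so $\mu\{\alpha<s\}=O(s^2)$.

For $s\le1/2$, define $h(x)$ by multiplying these coordinates by $1/\max(\alpha,s)$, and all others by $(1-\alpha/s)_+/(1-\alpha)$, read as $0$ for $\alpha\ge s$. Then $h$ preserves simplices, is $O(1/s)$-Lipschitz, and maps $\{\alpha\ge s\}$ into the $1$-skeleton.

The maps $\psi_u\circ((1-u)\mathrm{id}+uh)$, taken at $O(1/\delta)$ equally spaced values of $u$, satisfy (5) with $C_1=4$ and $s=L^{C_2+4}/\sqrt n$. The last one equals $y_*$ outside a set of measure $O(s^2)$. So the components of $T(\varphi_t)-y_*$ have trace norm $O(s^2N)$.

Their eigenvectors with eigenvalues of modulus above $\delta$ span a space of dimension $L^{O(1)}N/n$. Let $D=D'$ be the compression of $T(\varphi_t)$ to this space. Then (6) holds with $Z,Z'$ of dimension zero. For each $\lambda$ that fits $r$, Lemma 5 gives a POVM with tolerance $\varepsilon/3$ and excess $L^{O(1)}N/n$. For uniform $r$, use the trivial POVM.

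By rounding the gaps of $\bar\lambda$ down to multiples of a small constant, we find finitely many spectra such that every $\lambda$ fits one of them with $|r-\bar\lambda|\le\varepsilon/3$. Use the corresponding POVM on $Q_\lambda$, and let $B$ be the set of labels farther than $\varepsilon$ from $\rho$. Inserting $\mathbb 1=N\int|g\rangle\langle g|dg$ into $\|M_B^{1/2}\rho_\lambda^{1/2}\|_2$ gives

$$\operatorname{tr}\{M_B\rho_\lambda\}\le N^2\int\langle g|M_B|g\rangle\,\langle g|\rho_\lambda|g\rangle\,dg.$$

If $|x_{\bar\lambda}(g)-\rho|\le\varepsilon/3$, the first factor is negligible. Otherwise the second is, by (2). Lemma 3 completes the proof.

*An index estimate.* Both converses use the following fact. Let $\Phi:X_r\to Y$ be continuous, and let $E$ be a continuous function on $Y$ whose values are projections of rank $e$ on $\mathbb C^b$. Suppose that $T(E\circ\Phi)$ is within $1/4$ of a projection of rank $e'$. Here $\lambda$ need not fit $r$. Then for $\varepsilon\le\varepsilon_0(E)$, every projective measurement on $Q_\lambda$ satisfies

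$$\bar\beta:=\int\sum_{|y-\Phi(x(g))|>\varepsilon}\langle g|P_y|g\rangle\,dg\ \ge\ \frac{|e'-eN|}{16bN}.\tag{7}$$

To prove this, move every label to a nearest point of $Y$, which at most doubles the tolerance. Put $Z:=\sum_yyP_y$. Truncating the kernel of $U$ with respect to $\Phi$ and $Z$ gives $\|U-U_{2\varepsilon}\|_2^2\le N\bar\beta$. By Lemma 1,

$$T(E\circ\Phi)-E(Z)=U^*\big(E(\Phi)U-UE(Z)\big)$$

is the sum of an operator of norm at most $C\omega_E(C\varepsilon)\le1/4$ and an operator $W$ with $\|W\|_2^2\le4bN\bar\beta$.

Since the measurement is projective, $E(Z)$ is a projection of rank $eN$. A difference of projections of ranks $e'$ and $eN$ has at least $|e'-eN|$ singular values equal to $1$. So $W$ has at least that many singular values of size at least $1/2$, which proves (7).

*Proof of the converse.* Let $X_r\subset\mathfrak S$ with $r_a>r_{a+1}$. Let $E(x(g))$ be the projection onto the wedge product of the first $a$ columns of $g$. A tensor product of highest weight vectors is a highest weight vector. By Schur's lemma, $T(E)$ is therefore $N/N'$ times a projection of rank $N':=\dim Q_{\lambda+(1^a)}$. Weyl's formula gives

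$$\frac{N'}N=\prod_{i\le a<j}\Big(1+\frac1{\lambda_i-\lambda_j+j-i}\Big).$$

If $\bar\lambda_a-\bar\lambda_{a+1}\ge(r_a-r_{a+1})/2$, this lies between $1+1/(n+d)$ and $1+O(1/n)$. Then $\bar\beta\ge c/n$ by (7). By (2), these frames have total probability tending to one under $\rho=\operatorname{diag}(r)$.

It remains to pass from the vectors $|g\rangle$ to mixed states. Let $\Gamma\subset\mathrm U(d)$ be the stabilizer of $\rho$, and $\mathcal W$ the irreducible $\Gamma$-module generated by the highest weight vector. On $\mathcal W$, the operator $\pi_\lambda(\rho)$ is the scalar $r^\lambda$.

By the Poincaré–Birkhoff–Witt theorem, $Q_\lambda$ is spanned by ordered monomials in the lowering operators for the pairs with $r_i>r_j$, applied to $\mathcal W$. Each such operator multiplies the eigenvalue by $r_j/r_i$. Hence $\operatorname{tr}\pi_\lambda(\rho)\le r^\lambda\dim\mathcal W/c_r$, where $c_r:=\prod_{r_i>r_j}(1-r_j/r_i)$. It follows that

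$$\rho_\lambda\ge c_r\operatorname{tr}\{\rho_\lambda\}\frac{P_{\mathcal W}}{\dim\mathcal W}=c_r\operatorname{tr}\{\rho_\lambda\}\int_\Gamma|h\rangle\langle h|\,dh.$$

As $x(gh)=x(g)$ for $h\in\Gamma$, the frame $\lambda$ contributes at least $c_r\operatorname{tr}\{\rho_\lambda\}\bar\beta$ to the error averaged over $X_r$. Summing over $\lambda$ proves the claim. ∎

**Proof of Theorem 3.** Only $\lambda=(n)$ occurs. Here $X=\mathbb P^m$, $N=\binom{n+m}m$, and the states to be measured are the $|g\rangle$. We number coordinates by $0,\dots,m$, take $\mathbb P^j$ to be supported on the first $j+1$ of them, and put $y_*:=\Phi(\mathbb P^0)$.

If $\Phi$ is null-homotopic, a semialgebraic null-homotopy gives (5) and (6) with $\dim D'=0$. The POVM of Lemma 5 is then projective, which proves the last assertion. For the upper bound, put $k=m$ if no class survives.

*Direct part, Step I: a deformation of projective space.* For a unit vector $z$, put $s_j=|z_j|^2$ and $\sigma_j=s_0+\dots+s_j$, with $\sigma_{-1}=0$. For $0<u\le1$ define

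$$\phi_j:=\min(1,\sigma_j/u)-\min(1,\sigma_{j-1}/u),\qquad h_u[z]:=\big[\sqrt{\phi_j}\,z_j/|z_j|\big]_{j=0}^m.$$

Since $\phi_j\le s_j/u$, the map $h_u$ extends continuously to $z_j=0$. Also $h_1=\mathrm{id}$. We have

$$|\min(1,\sigma/u)-\min(1,\sigma'/u)|\le2|\sqrt\sigma-\sqrt{\sigma'}|/\sqrt u\tag{8}$$

and $\sqrt{\phi_j}\,\big|z_j/|z_j|-z_j'/|z_j'|\big|\le2|z-z'|/\sqrt u$. Together these give $\omega_{h_u}(\ell)=O((\ell/\sqrt u)^{1/2})$. Moreover, $\min(1,\sigma/u)$ is $1$-Lipschitz in $\ln u$, so $|h_u-h_{u'}|=O(|\ln(u/u')|^{1/2})$.

Let $q:=\lceil L^{C_3}\rceil$, and let $u$ decrease geometrically from $1$ to $q/n$. Since $\Phi$ is Hölder, $L^{C_1}$ steps make successive maps $\Phi\circ h_u$ differ by at most $\delta$, with $C_1$ independent of $C_3$. This fixes $C_2$, and (5) then holds for large $C_3$. Put $h:=h_{q/n}$.

*Step II: decomposition of the endpoint.* Let $T_j$ denote the map $T$ for $q$ copies of $\mathbb C^{j+1}$ and the orbit $\mathbb P^j$. It acts on a space of dimension at most $(q+1)^j$. We claim that for large $C_3$

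$$T(\Phi\circ h)\approx\bigoplus_{j=0}^mT_j(\Phi)^{\oplus b_j},\qquad b_j\le n^{m-j}.\tag{9}$$

Use the basis $|f\rangle$ of the symmetric subspace indexed by frequencies, and put $n_j:=f_0+\dots+f_j$. Integration over phases shows that the matrix entry $h_{ab}$ of $h$ gives a weighted shift:

$$T(h_{ab})|f\rangle=\Big(\int\gamma(s)\sqrt{p_f(s)p_{f'}(s)}\,ds\Big)|f'\rangle,\qquad f'=f-e_a+e_b.$$

Here $\gamma=\sqrt{\phi_a\phi_b}$, and $p_f$ is the Dirichlet density with parameters $f_i+1$. The right side is zero if $f'$ has a negative entry.

Under $p_f$, the variable $\sigma_j$ has a beta distribution for $j<m$, with $\mathbb E(n\sigma_j-n_j)^2=O(n_j+1)$. Hence $\mathbb E|\sqrt{n\sigma_j}-\sqrt{n_j}|=O(1)$, and (8) gives $\mathbb E|\gamma(s)-\gamma(f/n)|^2=O(q^{-1/2})$. For $a\ne b$ and $f_a\ge1$ we also have

$$\int\sqrt{p_fp_{f'}}=\frac{\Gamma(f_a+\frac12)\Gamma(f_b+\frac32)}{\sqrt{f_a!\,(f_a-1)!\,f_b!\,(f_b+1)!}}=1-O\Big(\frac1{f_a}+\frac1{f_b+1}\Big),$$

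while $\gamma(f/n)\le\sqrt{\min(f_a,f_b)/q}$. By Cauchy–Schwarz, the weight of the shift is in all cases within $O(q^{-1/4})$ of

$$\gamma(f/n)=q^{-1}\sqrt{\hat f_a\hat f_b},\qquad\hat f_j:=\min(q,n_j)-\min(q,n_{j-1}).\tag{10}$$

Thus $\hat f$ is the frequency of the first $q$ letters of the sorted word of frequency $f$.

Say that $f$ has *kind* $j$ if $j$ is the first index with $n_j>q$. A *block* of kind $j$ consists of all $f$ of that kind with given $f_{j+1},\dots,f_m$. There are $b_j\le n^{m-j}$ such blocks. On each of them, $f\mapsto\hat f$ is a bijection onto the frequencies of length $q$ on $\{0,\dots,j\}$. If the weight (10) is nonzero, then $f'$ lies in the block of $f$ and $\widehat{f'}=\hat f-e_a+e_b$.

So the shifts with weights (10) split over the blocks. The same computation, with $n$ replaced by $q$ and $u=1$, shows that on a block of kind $j$ they are within $O(q^{-1/4})$ of $T_j(\mathrm{id})$. Hence $\|T(h)-\bigoplus_jT_j(\mathrm{id})^{\oplus b_j}\|=O(q^{-1/4})$.

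Let $U'$ be the direct sum of the isometries $U$ belonging to the blocks, and $x'$ the direct sum of their coordinate functions. By (3), applied at levels $n$ and $q$, the operator $V:=U'U^*$ satisfies $\|x'V-Vh\|=O(L^{1/2}q^{-1/4})$. Lemma 1 with $s=q^{-1/8}$ gives $\|\Phi(x')V-V\Phi(h)\|\le\delta$ for large $C_3$. Multiplying by $U'^*$ on the left and $U$ on the right proves (9).

*Step III: removing the blocks of kind below $k$.* Let $\mathcal C_b$ be the compact semialgebraic set of classical tuples on $\mathbb C^b$. Let $\mathcal C$ be the union of these sets under the inclusions $Z\mapsto Z\oplus y_*$. For a connected finite complex $Y$, the space $\mathcal C$ is a connected infinite loop space whose addition is the direct sum [17], [4].

Its rationalization is therefore a product of Eilenberg–MacLane spaces. Consequently, a map from a finite complex to $\mathcal C$ that vanishes on reduced rational homology has finite order in the group of homotopy classes.

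By the choice of $k$, this applies to the restriction of $\Phi$ to $\mathbb P^{k-1}$. So for some fixed $l$ and $b$, there is a homotopy $H_u:\mathbb P^{k-1}\to\mathcal C_b$ from $\Phi^{\oplus l}\oplus y_*$ to $y_*$. We take it semialgebraic, hence Hölder.

Let $1\le j<k$. For large $C_3$, the tuples $T_j(H_u)$ are uniformly dilatable, by (3) at level $q$. Lemma 4(b), with $L^{O(1)}$ values of $u$, gives

$$T_j(\Phi)^{\oplus l}\oplus Z_j\approx(\text{classical}),$$

with $Z_j$ classical of dimension $L^{O(1)}$.

The blocks of kind $0$ in (9) equal $y_*$. Let $D$ be the sum of all other blocks, and apply the last relation to $\lfloor b_j/l\rfloor$ disjoint groups of blocks, for each $1\le j<k$. This gives $D\oplus Z\approx D'\oplus Z'$ with $\dim D+\dim Z\le L^{O(1)}n^{m-1}$, so (6) holds.

The tuple $D'$ consists of the blocks of kind at least $k$ and boundedly many others. Hence $\dim D'\le L^{O(1)}n^{m-k}$. Lemmas 5 and 3 give the error bound $L^{O(1)}n^{-k}$.

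*Proof of the converse.* Let $E'$ be a continuous projection-valued function on $\mathbb P^m$. By (3), $T$ is asymptotically multiplicative, so $T(E')$ is $o(1)$-close to a projection. Call its rank $\operatorname{rk}_nE'$.

This number is additive under direct sums. For large $n$ it agrees on isomorphic vector bundles, because $T(v)^*T(v)$ and $T(v)T(v)^*$ have the same nonzero spectrum for a continuous partial isometry $v$.

Let $\xi$ be the tautological line bundle. Its power $\xi^j$ is given by the projection $x^{\otimes j}$. The operator $T(x^{\otimes j})$ is $1-o(1)$ times the projection onto the symmetric subspace of $n+j$ copies. Hence $\operatorname{rk}_n\xi^j=\binom{n+j+m}m$, and taking differences gives $\operatorname{rk}_n(\xi-1)^j=\binom{n+m}{m-j}$.

We now use that $K^0(\mathbb P^m)=\mathbb Z[\xi]/(\xi-1)^{m+1}$, and that the Chern character maps $K^0(Y)\otimes\mathbb Q$ isomorphically onto $H^{\mathrm{even}}(Y;\mathbb Q)$ [11]. Since $\Phi_*[\mathbb P^k]\ne0$, there is a bundle $E$ on $Y$, of rank $e$ say, with $\operatorname{ch}_k(\Phi^*E)\ne0$. Write

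$$\Phi^*E=e+\sum_{j=1}^ma_j(\xi-1)^j.$$

The character of $(\xi-1)^j$ starts in degree $2j$, so $a_j\ne0$ for some $j\le k$. Therefore

$$|\operatorname{rk}_n(E\circ\Phi)-eN|=\Big|\sum_{j=1}^ma_j\binom{n+m}{m-j}\Big|\ge c\,n^{m-k}.$$

The lower bound follows from (7). ∎

## 6 Example

The example in [14] uses the qubit states whose Bloch vector satisfies $x_3\le1/4$. Consider more generally $\mathfrak S_a=\{x_3\le a\}$, for $-1\le a\le1$. The nontrivial orbits are the spheres about the origin. For $a\le0$, types therefore identify every state of $\mathfrak S_a$ with exponentially small error. For every $a>0$ and small tolerance, the optimal error is $n^{-1+o(1)}$.

Now let $\rho$ be an arbitrary pure state, and let the tolerance be small.

**Rows of the density matrix.** Let $\Phi(\rho)$ consist of $j$ rows of $\rho$, with $1\le j\le d-1$. A nonzero row determines a pure state. So $\Phi$ collapses a copy of $\mathbb P^{d-j-1}$ and is injective elsewhere. Thus $Y\cong\mathbb P^{d-1}/\mathbb P^{d-j-1}$, and the optimal error is $n^{-(d-j)+o(1)}$. In particular, every exponent from $1$ to $d-1$ occurs.

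**The real part.** The entrywise real part determines $\rho$ up to complex conjugation. The rational homology of $Y$ is then the conjugation-invariant part of that of $\mathbb P^{d-1}$, and conjugation multiplies $[\mathbb P^j]$ by $(-1)^j$. For $d\ge3$, the optimal error is therefore $n^{-2+o(1)}$.

**The imaginary part.** Up to a phase, a unit vector equals $a\cos t+ib\sin t$ with real orthonormal $a,b$. Then $\operatorname{Im}\rho=\frac12\sin(2t)(ba^T-ab^T)$, so $Y$ is star-shaped. The optimal error decays faster than every power of $n$.

*Conclusion.* The ambiguity anticipated in [14] is polynomially large precisely when the hypothesis contains a nontrivial orbit. We have not determined whether the logarithmic factors are necessary, nor the best constant in the exponential case. When all the rational classes vanish but $\Phi$ is not null-homotopic, Theorem 3 gives only an upper bound. Its extension to parameters of mixed states is also open.
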